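# Exactness of Expectation-Consistent Inference in Rotationally Invariant Log-Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation-consistent (EC) inference is the form of expectation propagation that underlies vector approximate message passing. It is conjectured to be exact in high dimension when the design is rotationally invariant. For general spectra, existing proofs cover only high temperature or point estimation. We prove the conjecture at every fixed temperature for strongly log-concave posteriors made of two factors, one of which is smooth. The factors need not be separable, and the model need not be well specified. In dimension $n$, EC computes the log-evidence to within $O(\log n)$, and the posterior mean with squared error $O(\sqrt{\log n/n})$ per coordinate. We deduce Kabashima's replica formula for mismatched Bayesian linear, logistic and probit regression with rotationally invariant designs.

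**Contents.** 1 Introduction · 2 Preliminaries · 3 Modelling Expectation Consistency · 4 Structural Analysis of the Approximation · 5 Accuracy of the Approximation · 6 Applications · 7 Related Work · 8 Conclusion · Appendices A–C

## 1 Introduction

Expectation propagation (Minka, 2001) is a standard tool of approximate Bayesian inference. Its expectation-consistent form (Opper and Winther, 2001, 2005) splits a posterior into two factors, replaces each in turn by a Gaussian, and requires the resulting distributions to agree on their first two moments. With isotropic Gaussians, the solutions are the fixed points of vector approximate message passing, or VAMP (Rangan et al., 2019).

State evolution describes what VAMP outputs, but does not say whether the output is close to the true posterior. Maillard et al. (2019) conjectured that EC is asymptotically exact for rotationally invariant models throughout the replica-symmetric phase. Kabashima (2008) and Takahashi and Kabashima (2020) predicted the corresponding limit of the log-evidence. To our knowledge, both statements have remained open even for Bayesian logistic regression with a Gaussian prior and a general singular value spectrum.

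**Objective and Contributions.** We settle both questions for strongly log-concave models with one smooth factor. The argument has three parts: (i) write the error of EC as an integral over two randomly rotated measures; (ii) bound two moments of this integral using convex geometry; (iii) turn these bounds into high-probability estimates. A typical outcome is
$$|\log Z-\log Z_{\rm EC}|\le \text{constant}\cdot\log n ,$$
although $\log Z$ itself is generally of order $n$. Our results are:

1. A Gaussian comparison inequality for strongly log-concave measures without symmetry. It resolves the global optimization problem that confines earlier second-moment proofs to high temperature.
2. Non-asymptotic error bounds for the EC log-evidence, posterior mean and Lipschitz statistics, valid simultaneously at all approximate fixed points with bounded precisions.
3. A proof of the replica formula, including existence of a solution to its equations.
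4. Applications to linear regression with non-smooth, non-separable priors, and to generalized linear models with arbitrarily generated labels.

Sections 2 and 3 set up the model. Section 4 gives the comparison inequality and the moment bounds, and Section 5 the main theorem. Applications are in Section 6 and earlier work in Section 7. Full proofs are in the appendices.

## 2 Preliminaries

Fix an orthogonal decomposition $\mathbb R^n=E_1\oplus\dots\oplus E_B$ into **blocks**, with $\dim E_\ell=n_\ell$. We identify $b\in\mathbb R^B$ with the operator that multiplies $E_\ell$ by $b_\ell$, and write $|x|_b^2=\sum_\ell b_\ell|x_\ell|^2$. A **block subspace** has the form $W=\bigoplus_\ell W_\ell$ with $W_\ell\subset E_\ell$. We write $\mu(f)=\int f\,d\mu$.

### 2.1 Log-Concave Measures

A nonzero measure is **log-concave** if it equals $e^{-F}$ times Lebesgue measure on an affine subspace, where $F$ is convex and may take the value $+\infty$. A probability measure $\mu$ is **$b$-log-concave** if $e^{|x|_b^2/2}\mu$ is log-concave. This property passes to products.

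Such a measure satisfies $\operatorname{Cov}\mu\preceq b^{-1}$. If $b\ge1$, then
$$\operatorname{Var}_\mu f\le\mu(|\nabla f|^2),\qquad \mu\big(e^{t(\varphi-\mu(\varphi))}\big)\le e^{t^2/2}\tag{1}$$
for locally Lipschitz $f$ and 1-Lipschitz $\varphi$ (Brascamp and Lieb, 1976; Bakry et al., 2014). If $\mu$ has density $e^{-U}$ on $\mathbb R^n$, with $\nabla U$ Lipschitz and $\nabla^2U\preceq b'$, the Cramér–Rao inequality gives $\operatorname{Cov}\mu\succeq (b')^{-1}$.

### 2.2 Random Rotations

For a block subspace $W$, let $\mathcal G(W)$ be the group of orthogonal maps that preserve every block and fix $W$ pointwise. Let $\mathcal G^+(W)$ be its identity component. We use two standard facts.

**Conditioning** (Rangan et al., 2019; Takeuchi, 2020). Let $O$ be Haar distributed on $\mathcal G(W_0)$, and make finitely many adaptive queries $v\mapsto Ov$ or $v\mapsto O^\top v$. Let $W$ be the smallest block subspace containing $W_0$, the inputs of the first kind of query and the outputs of the second. Given the answers, $O$ is uniform among the group elements with the revealed restriction to $W$. Hence, if $R$ is conditionally Haar on $\mathcal G^+(W)$, then $OR$ has the law of $O$ and gives the same answers.

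**Concentration** (Meckes, 2019, Ch. 5). Suppose $n_\ell-\dim W_\ell\ge d\ge3$ for all $\ell$, and let $\mathcal A\subset\mathcal G^+(W)$ have Haar measure at least $e^{-u}$, with $u\ge1$. With probability at least $1-e^{-u}$, a Haar element equals $R_0e^{\Omega}$ for some $R_0\in\mathcal A$ and some $\Omega$ in the Lie algebra with $\|\Omega\|_{\rm HS}\le C\sqrt{u/d}$. Here $C$ is absolute.

## 3 Modelling Expectation Consistency

### 3.1 The Two-Factor Model

Let $\nu_1$ be any log-concave measure. Let $\nu_2=e^{-G}dx$, where $G$ is convex with $L$-Lipschitz gradient, and let $\nu_0$ be Lebesgue measure. For $O$ Haar on $\mathcal G(W_0)$, the posterior and its evidence $Z(O)$ are defined by
$$\pi_O(dx)=\frac1{Z(O)}\,e^{-|x|^2/2-G(Ox)}\,\nu_1(dx).$$
Its mean is denoted $\bar x_O$. In applications, $W_0$ contains the true signal.

**Gaussian Tilts.** For $j=0,1,2$, define the probability measure
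$$\mu_j(dx)=\exp\big(h\cdot x-\tfrac12|x|_b^2-\Lambda_j(b,h)\big)\,\nu_j(dx).$$
Let $m_j$ be its mean, $\Sigma_j$ its covariance, and $s_{j\ell}=\mu_j(|x_\ell-m_{j\ell}|^2)$. All are functions of $(b,h)$.

**Assumption 1.** For a fixed $\kappa\ge2$, we have $L+1\le\kappa$, $\dim W_0\le\kappa$, $n_\ell\ge n/\kappa$, and $|m_j(1,0)|\le\kappa\sqrt n$ for $j=1,2$.

This assumption holds throughout, and $\kappa$ may be arbitrarily large. Constants $C,c>0$ depend only on $\kappa$ and on the exponent $\gamma$ introduced below. We always take $n\ge C$.

**Definition (EC approximation).** A **state** is a tuple $\theta=(b_1,b_2,h_1,h_2)$ with $b_j\in[1,\kappa]^B$ and $h_j\in\mathbb R^n$. Put
$$b_0=b_1+b_2-1,\qquad h_0=h_1+O^\top h_2,$$
and evaluate each $\mu_j$ at $(b_j,h_j)$. Thus $m_0=b_0^{-1}h_0$ and $s_{0\ell}=n_\ell/b_{0\ell}$. The **EC log-evidence** and the **residual** are
$$\Phi=\Lambda_1+\Lambda_2-\Lambda_0,\qquad 
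\Delta=|m_1-m_0|^2+|m_2-Om_0|^2+\frac1n\sum_{j,\ell}(s_{j\ell}-s_{0\ell})^2 .$$
An **EC fixed point** is a state with $\Delta=0$.

Let $f_0,f_2$ be the densities of $\mu_0,\mu_2$. At every state, the definitions give
$$Z(O)\,e^{-\Phi}\,\pi_O(dx)=\frac{f_2(Ox)}{f_0(x)}\,\mu_1(dx).\tag{2}$$

### 3.2 The Replica Equations

The replica prediction replaces the fields $h_j$ by independent Gaussian vectors. Take $b_j\in[1,\kappa]^B$, $a_j\in W_0$ and $q_j\in[0,\infty)^B$. Set $h_j=a_j+\sqrt{q_j}\,\xi_j$, with $\xi_1,\xi_2$ independent standard Gaussians, and define
$$\Phi_{\rm RS}=\mathbb E\big[\Lambda_1(b_1,h_1)+\Lambda_2(b_2,h_2)-\Lambda_0(b_0,h_1+h_2)\big].$$
This quantity does not involve $O$. Its stationarity conditions are, for $j=1,2$ and every $\ell$,
$$\mathbb E\,s_{j\ell}=n_\ell/b_{0\ell},\tag{R1}$$
$$b_0\,P_{W_0}\mathbb E\,m_j=a_1+a_2,\tag{R2}$$
$$b_{0\ell}^2\,\mathbb E|m_{j\ell}|^2=|(a_1+a_2)_\ell|^2+n_\ell(q_{1\ell}+q_{2\ell}).\tag{R3}$$

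## 4 Structural Analysis of the Approximation

### 4.1 A Gaussian Comparison Inequality

We view $p$ points of $\mathbb R^n$ as an $n\times p$ matrix $x$, with blocks $x_\ell$. For positive definite $p\times p$ matrices $T=(T_\ell)$, put $|x|_T^2=\sum_\ell\operatorname{tr}(T_\ell x_\ell^\top x_\ell)$. Scalars stand for multiples of the identity, and a vector subtracted from $x$ is subtracted from each column.

**Theorem 1.** *Let $\mu$ be $b$-log-concave, with mean $m$ and $s_\ell=\mu(|x_\ell-m_\ell|^2)$. For all $T$ and all $y\in\mathbb R^{n\times p}$,*
$$\int\exp\big(\tfrac12|x-m|_b^2-\tfrac12|x-y|_T^2\big)\,\mu^{\otimes p}(dx)\le\prod_\ell\det(T_\ell/b_\ell)^{-b_\ell s_\ell/2}.$$

*Proof sketch.* For $p=1$, the logarithm of the left side, maximized over $y$, is concave in $\log T$. The inequality is its tangent bound at $T=b$. See Appendix A. ∎

The right side is what a Gaussian of precision $b_\ell$ would give in $b_\ell s_\ell$ dimensions. At an EC fixed point, the effective dimensions of the two factors add up to
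$$(b_{1\ell}+b_{2\ell})\,n_\ell/b_{0\ell}>n_\ell .$$
This surplus is present at every temperature, and it is what controls the integral of (2).

### 4.2 Moments of the Error

Fix $O$ and a state $\theta$. Say that a block subspace $W\supset W_0$ **carries** $\theta$ if it contains $h_1,O^\top h_2,m_1$ and $O^\top m_2$. Replacing $O$ by $OR$, with $R\in\mathcal G^+(W)$, then leaves $\Phi$, $\Delta$ and $m_0$ unchanged. Take $R$ Haar on this group and put
$$Y=Z(OR)\,e^{-\Phi},\qquad K_W=\dim W+\log n+\Delta .$$

**Proposition 2.** *Suppose $W$ carries $\theta$ and $K_W\le cn$. Then $\mathbb E\,Y\ge e^{-CK_W}$. Moreover, let $p\in\{1,2\}$, and let $\varphi_1,\varphi_2$ be 1-Lipschitz with $\mu_j^{\otimes p}(\varphi_j)=0$. For all real $t$,*
$$\mathbb E\Big[Y^p\int e^{t\varphi_1(x)+t\varphi_2(ORx)}\,\pi_{OR}^{\otimes p}(dx)\Big]\le e^{C(K_W+t^2)}.$$

The proof is in Appendix A.

## 5 Accuracy of the Approximation

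Fix $\gamma\ge1$ and a 1-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$. Call a state **$K$-accurate for $O$** if

- **(a)** $|\log Z(O)-\Phi|\le K$;
- **(b)** $|\bar x_O-m_0|^2\le\sqrt{nK}$;
- **(c)** $|\pi_O(\varphi)-\mu_1(\varphi)|+|\pi_O(\varphi\circ O)-\mu_2(\varphi)|\le\sqrt K$.

We first treat a state that is fixed before the remaining randomness is drawn. We then show that every approximate fixed point is close to a state that depends on few queries to $O$. The proofs are in Appendix B.

**Proposition 3.** *Suppose $W$ carries $\theta$ and $K_W\le cn$. With probability at least $1-n^{-\gamma}$ over $R$, the state $\theta$ is $CK_W$-accurate for $OR$.*

**Proposition 4.** *Fix $O,b_1,b_2$. The equations $m_1=m_0=O^\top m_2$ have a unique solution $h^*=(h_1^*,h_2^*)$, and $|h^*|\le C\sqrt n$. Every $h=(h_1,h_2)$ satisfies*
$$|h-h^*|\le C\big(|m_1-m_0|+|m_2-Om_0|\big).$$
*A point within distance 1 of $h^*$ can be found with $C\log n$ adaptive queries to $O$ and $O^\top$.*

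These two propositions give the main result.

**Theorem 5.** *With probability at least $1-n^{-\gamma}$ over $O$, every state with $\Delta\le cn$ is $C(\log n+\Delta)$-accurate for $O$. In particular, every EC fixed point satisfies*
$$|\log Z(O)-\Phi|\le C\log n,\qquad \frac1n|\bar x_O-m_0|^2\le C\sqrt{\frac{\log n}{n}} .$$

The residual is computed from the tilted measures alone. The theorem therefore certifies any state with small residual, whichever algorithm produced it.

To show that fixed points exist, we need to exclude collapse of the first factor.

**Assumption 2.** $s_{1\ell}(b,h)\ge n_\ell/\kappa$ for all $\ell$, all $b\in[1,L+1]^B$ and all $h$.

**Proposition 6.** *Under Assumption 2, an EC fixed point exists for every $O$. Also, (R1)–(R3) have a solution with $|a_j|\le C\sqrt n$ and $q_j\le C$.*

## 6 Applications

### 6.1 The Replica Formula

Consider a sequence of models with $n\to\infty$ and fixed $\kappa$. An **asymptotic solution** is a sequence of parameters with $|a_j|=O(\sqrt n)$ and $q_j=O(1)$ that satisfies (R1) and (R3) up to $o(n)$, and (R2) up to $o(\sqrt n)$. Under Assumption 2, Proposition 6 provides one.

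**Theorem 7.** *For every asymptotic solution,*
$$\log Z(O)=\Phi_{\rm RS}+o_P(n).$$
*For every sequence of 1-Lipschitz functions $\varphi$,*
$$\varphi(\bar x_O)=\mathbb E\,\varphi(m_1)+o_P(\sqrt n),\qquad \pi_O(\varphi)=\mathbb E\,\mu_1(\varphi)+o_P(\sqrt n).$$
*The same holds with $\varphi\circ O$ on the left and $m_2,\mu_2$ on the right.*

*Proof sketch.* We couple $O$ with Gaussian fields that form a state of residual at most $\varepsilon n$, and apply Theorem 5. See Appendix C. ∎

Taking $\varphi$ to be the distance to the true signal gives the limiting error of the posterior mean.

### 6.2 Linear Regression with General Priors

Let $\mathsf A=\mathsf A_0O$, with $\mathsf A_0$ deterministic and $O$ Haar on the orthogonal group. Let $y$ be any function of $\mathsf Ax_*$ and independent noise, for a fixed signal $x_*$. Consider the posterior proportional to
$$\exp\big(-\tfrac12|x|^2-\tfrac12|y-\mathsf Ax|^2\big)\,\nu_1(dx).$$

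**Corollary 8.** *Suppose $\|\mathsf A_0\|_{\rm op}=O(1)$ and $|y|+|m_1(1,0)|=O(\sqrt n)$. Conditionally on $(Ox_*,y)$, Theorems 5 and 7 apply.*

*Proof.* Conditionally, $O=O_0O'$ with $O_0$ fixed and $O'$ Haar on $\mathcal G(\mathbb Rx_*)$. Take one block and $G(x)=\frac12|y-\mathsf A_0O_0x|^2$. Then $L=\|\mathsf A_0\|_{\rm op}^2$ and $|m_2(1,0)|\le|\mathsf A_0^\top y|$. ∎

The prior may include $\ell_1$, total variation or nuclear norm penalties, and convex constraints. If $\nu_1$ is a product of one-dimensional measures with uniformly Lipschitz potentials, as for the Bayesian elastic net, then Assumption 2 also holds. Indeed, the tilted coordinates then have uniformly bounded densities, so their variances are bounded below.

### 6.3 Generalized Linear Models

Let $\mathsf A=U\mathsf DV^\top\in\mathbb R^{N\times d}$, with $U,V$ independent Haar matrices and $\mathsf D$ deterministic and diagonal. Assume $N\asymp d$, $\|\mathsf D\|_{\rm op}=O(1)$ and $\|\mathsf D\|_{\rm HS}^2\asymp d$. Let $y$ be any function of $\mathsf Aw_*$ and independent noise. The posterior is proportional to $e^{-F(w)-H_y(\mathsf Aw)}$.

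**Corollary 9.** *Suppose $F$ is $\rho$-strongly convex for a fixed $\rho>0$, and $H_y$ is convex. Suppose their gradients are $O(1)$-Lipschitz and have norm $O(\sqrt d)$ at the origin. Conditionally on $(V^\top w_*,\mathsf Aw_*,y)$, Theorem 5, Proposition 6 and Theorem 7 all apply.*

*Proof.* Rescale $w$ so that $\rho\ge1+\|\mathsf D\|_{\rm op}^2$. Use the two blocks $\mathbb R^d\oplus\mathbb R^N$, with $O=V\oplus U$ and
$$G(w,z)=F(w)-\tfrac\rho2|w|^2+H_y(z).$$
Let $\nu_1$ be the image under $w\mapsto(w,\mathsf Dw)$ of the log-concave measure $e^{-((\rho-1)|w|^2-|\mathsf Dw|^2)/2}dw$. Substitution shows that $Z(O)$ is the evidence, and that the first block of $Ox$ has the posterior law when $x\sim\pi_O$.

Conditionally, $O=O_0O'$ with $O'$ Haar on $\mathcal G(W_0)$, where $W_0=\mathbb RV^\top w_*\oplus\mathbb R\mathsf DV^\top w_*$. Absorb $O_0$ into $G$.

The tilts of $\nu_1$ are Gaussian in $w$ with bounded precision. This gives $m_1(1,0)=0$ and Assumption 2. For $\mu_2$ at $(1,0)$, integration by parts gives $\mu_2(|x|^2+x\cdot\nabla G)=n$. Since $x\cdot\nabla G(x)\ge-|x||\nabla G(0)|$, we obtain $|m_2(1,0)|=O(\sqrt n)$. ∎

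This covers logistic, probit and Huber likelihoods at any fixed temperature. When $F$ and $H_y$ are separable, $\Phi_{\rm RS}$ consists of low-dimensional integrals and explicit sums over singular values. Up to parametrization, it is the finite-size form of the replica-symmetric formula of Kabashima (2008) and Takahashi and Kabashima (2020).

## 7 Related Work

Our results draw on two separate literatures: mean-field inference and the geometry of log-concave measures.

For designs with independent Gaussian entries, replica formulas are known in well-specified models (Barbier et al., 2019) and in several log-concave models (Shcherbina and Tirozzi, 2003; Talagrand, 2011; Barbier et al., 2021). Dehaene and Barthelmé (2015) bound the error of expectation propagation in fixed dimension.

For rotationally invariant designs, Barbier et al. (2018) treat well-specified linear regression for products of matrices with a Gaussian factor. Gerbelot et al. (2023) prove Kabashima's formula for convex point estimators, which is the zero-temperature case. The results closest to ours are Fan and Wu (2024) for spin glasses and Li et al. (2024) for well-specified linear regression. They allow product priors that are not log-concave, but require high temperature and give errors $o(n)$. Zhang et al. (2026) construct message passing algorithms for generalized linear models and compare them with a Bayes risk that is still obtained by the replica method.

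Conditioning on an iteration before taking two moments is due to Bolthausen (2014, 2019) and Ding and Sun (2019). Fan and Wu adapted this method to Haar matrices. Upgrading a second-moment bound by concentration is classical (Talagrand, 2011). The coupling in Appendix C is a version of the state evolution of Rangan et al. (2019) and Takeuchi (2020), with Bolthausen's stationary initialization.

Theorem 1 is a variant of the (B)-theorem of Cordero-Erausquelin, Fradelizi and Maurey (2004), which concerns symmetric convex sets. That theorem fails without symmetry (Nayar and Tkocz, 2013), and maximizing over translations restores the concavity we need. Lemma 10 follows the proof of Cordero-Erausquelin et al.; see also Hargé (2008) for such refinements of the Poincaré inequality.

## 8 Conclusion

For randomly rotated, strongly log-concave models with one smooth factor, EC computes the log-evidence up to a logarithmic error, and the replica formula holds at every fixed temperature. Both facts follow from a surplus of effective dimension at the fixed point.

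The conjecture of Maillard et al. remains open outside this class. We do not claim that the rate for the posterior mean is sharp, and we have not studied convergence of VAMP from an arbitrary initialization.

## A Proofs From Section 4

**Lemma 10.** *If $\mu$ is 1-log-concave and $f$ is a polynomial, then*
$$\operatorname{Var}_\mu f\le|\mu(\nabla f)|^2+\tfrac12\,\mu\big(|\nabla f-\mu(\nabla f)|^2\big).$$

*Proof.* Replace $X\sim\mu$ by $\sqrt{1-\varepsilon}X+\sqrt\varepsilon\,\xi$, with $\xi$ standard Gaussian. This preserves 1-log-concavity, and all moments converge as $\varepsilon\to0$. So we may assume that $\mu=e^{-U}dx$ is smooth with $\nabla^2U\succeq I$.

Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\nabla U\cdot\nabla u$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among the mean-zero functions of $L^2(\mu)$ (Cordero-Erausquelin et al., 2004). Hence
$$\operatorname{Var}_\mu f=\sup_u\big[2\mu(\nabla f\cdot\nabla u)-\mu((\mathcal Lu)^2)\big].$$
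Put $v=\mu(\nabla u)$. Bochner's identity, and (1) applied to each $\partial_iu$, give
$$\mu((\mathcal Lu)^2)\ge\mu(\|\nabla^2u\|_{\rm HS}^2)+\mu(|\nabla u|^2)\ge2\mu(|\nabla u-v|^2)+|v|^2 .$$
The bracket is therefore at most
$$\big[2\mu(\nabla f)\cdot v-|v|^2\big]+\mu\big(2(\nabla f-\mu(\nabla f))\cdot(\nabla u-v)-2|\nabla u-v|^2\big).$$
Completing both squares proves the lemma. ∎

### Proof of Theorem 1

First take $p=1$. By Fatou's lemma, it suffices to prove the inequality for every $b'<b$. We may thus assume that $\nu=e^{|x-m|_b^2/2}\mu$ is strongly log-concave. Define
$$H(y,u)=\log\int\exp\Big(-\tfrac12\sum_\ell e^{2u_\ell}|x_\ell-y_\ell|^2\Big)\nu(dx),\qquad T=e^{2u}.$$
Let $\mu_{y,u}$ be the normalized integrand. Its covariance $\Sigma$ is at most $(T+\varepsilon)^{-1}$ for some $\varepsilon>0$. So $\nabla_y^2H=T\Sigma T-T$ is negative definite, uniformly in $y$. There is therefore a unique maximizer $y(u)$. It is smooth in $u$, and is characterized by the condition that $\mu_{y,u}$ has mean $y$.

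At such a point, $X=T^{1/2}(x-y)$ is centered and 1-log-concave. The second derivative of $H$ in the direction $(T^{-1/2}v,w)$ equals
$$\operatorname{Var}\Big(v\cdot X-\sum_\ell w_\ell|X_\ell|^2\Big)-|v|^2-2\sum_\ell w_\ell^2\,\mathbb E|X_\ell|^2 .$$
This is nonpositive by Lemma 10. Since $\nabla_yH=0$ there, $u\mapsto H(y(u),u)$ is concave.

At $T=b$, the maximizer is $m$, the value is $0$, and the derivative in $u_\ell$ is $-b_\ell s_\ell$. The tangent bound gives
$$H(y,u)\le-\tfrac12\sum_\ell b_\ell s_\ell\log(T_\ell/b_\ell).$$

For general $p$, let $v_{\ell i}$ be orthonormal eigenvectors of $T_\ell$. Apply the case just proved to $\mu^{\otimes p}$, with blocks $E_\ell\otimes v_{\ell i}$. By independence of the columns, the total variance of $x_\ell v_{\ell i}$ is $s_\ell$. ∎

### Proof of Proposition 2

Absorb $O$ into $G$, and translate by $m_0\in W$. We may then assume $O=I$ and $m_0=0$, so that $m_1,m_2\in W$ and $|m_1|^2+|m_2|^2\le\Delta$.

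Write $K=K_W$, $k_\ell=\dim W_\ell$ and $k=1+\dim W$. With $\alpha=1/(4\kappa)$, define
$$\beta_j=(1-\alpha)b_j,\qquad \lambda=\beta_1+\beta_2-b_0\in[\tfrac12,1]^B,$$
$$N_{j\ell}=\beta_{j\ell}s_{j\ell},\qquad N_\ell=n_\ell-N_{2\ell}\ge\alpha n_\ell,\qquad \eta(s)=\tfrac s2\log\tfrac se .$$

**Step 1: including the test functions.** Let $\tilde\nu_j=\exp(t\varphi_j+\frac12|x-m_j|_{\beta_j}^2)\,\mu_j^{\otimes p}$. Apply Hölder's inequality with exponents $1/\alpha$ and $1/(1-\alpha)$. Bound the first factor by (1), and the second by Theorem 1 at $T/(1-\alpha)$. This gives
$$\int e^{-|x-y|_T^2/2}\,\tilde\nu_j(dx)\le e^{Ct^2}\prod_\ell\det(T_\ell/\beta_{j\ell})^{-N_{j\ell}/2}\qquad\text{for all }y,T.\tag{3}$$

**Step 2: averaging over rotations.** Let $f$ be the density of $\tilde\nu_2$. Its logarithm is the sum of a function with $C$-Lipschitz gradient and a $|t|$-Lipschitz function. So for every log-convex $g$ and every centered random matrix $e$, Jensen's inequality gives
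$$(fg)(x)\le\exp\big(t^2+C\,\mathbb E|e|^2\big)\,\mathbb E(fg)(x+e).\tag{4}$$

Write $x=w+z$, where the columns of $w$ lie in $W$ and those of $z$ in $W^\perp$. Put $M_\ell=z_\ell^\top z_\ell$. Assume these matrices are invertible, since otherwise (5) below is trivial.

Let $\xi_\ell$ be a standard Gaussian $n_\ell\times p$ matrix. Write its component in $W^\perp$ in polar form $\Theta_\ell P_\ell$. The frame $\Theta_\ell$ is uniform and independent of $P_\ell$, and $\mathbb EP_\ell=r_\ell I$ by symmetry. With $d_\ell=n_\ell-k_\ell$,
$$\mathbb E\|P_\ell-r_\ell I\|_{\rm HS}^2\le\mathbb E\|P_\ell-\sqrt{d_\ell}I\|_{\rm HS}^2\le d_\ell^{-1}\,\mathbb E\|P_\ell^2-d_\ell I\|_{\rm HS}^2=p(p+1).$$
The left side equals $p(d_\ell-r_\ell^2)$, so $d_\ell-3\le r_\ell^2\le d_\ell$.

Set $Q_\ell=M_\ell/r_\ell^2$ and $X_\ell=w_\ell+\xi_\ell Q_\ell^{1/2}$. Then $\mathbb E[X\mid\Theta]=w+\Theta M^{1/2}$ has the law of $Rx$. The conditional total variance of $X$ is at most $Ck|z|^2/n$. Apply (4) conditionally on $\Theta$, with
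$$\log g(y)=\sum_\ell\frac{N_\ell}{2n_\ell}\,|y_\ell-w_\ell|^2_{Q_\ell^{-1}} .$$
On the orbit of $x$, we have $\log g=\sum_\ell pr_\ell^2N_\ell/(2n_\ell)\ge\sum_\ell pN_\ell/2-Ck$.

The density of $X$ times $g$ is $\prod_\ell\det(2\pi Q_\ell)^{-n_\ell/2}e^{-|y-w|_T^2/2}$, where $T_\ell=(N_{2\ell}/n_\ell)Q_\ell^{-1}$. Hence (3) gives
$$\mathbb E(fg)(X)\le e^{Ct^2}\prod_\ell(2\pi)^{-pn_\ell/2}\det(Q_\ell)^{-N_\ell/2}(s_{2\ell}/n_\ell)^{-pN_{2\ell}/2}.$$
Using $r_\ell^2\le n_\ell=b_{0\ell}s_{0\ell}$ and $f_0(0)=\prod_\ell(b_{0\ell}/2\pi)^{n_\ell/2}$, we obtain
$$\frac{\mathbb Ef(Rx)}{f_0(0)^p}\le e^{C(t^2+k+k|z|^2/n)}\prod_\ell\det(M_\ell)^{-N_\ell/2}\,e^{p[b_{0\ell}\eta(s_{0\ell})-\beta_{2\ell}\eta(s_{2\ell})]}.\tag{5}$$

**Step 3: integrating against the first factor.** By (2), the expectation to be bounded is
$$\int\frac{\mathbb Ef(Rx)}{f_0(0)^p}\exp\big(\tfrac12|x|_{b_0}^2-\tfrac12|x-m_1|_{\beta_1}^2-\tfrac12|x-m_2|_{\beta_2}^2\big)\,\tilde\nu_1(dx).$$
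The exponent is at most $C\Delta-\frac12|x-m'|_\lambda^2$, where $m'=\lambda^{-1}(\beta_1m_1+\beta_2m_2)\in W$. Since $|z|\le|x-m'|$, the factor $e^{Ck|z|^2/n}$ in (5) is absorbed on replacing $\lambda$ by $\lambda'=\lambda-2Ck/n\ge\frac14$. It remains to bound
$$J=\int\prod_\ell\det(M_\ell)^{-N_\ell/2}\,e^{-|x-m'|_{\lambda'}^2/2}\,\tilde\nu_1(dx).$$

Gaussian convolution within $W$ gives
$$e^{-|x-m'|_{\lambda'}^2/2-|z|_T^2/2}=\prod_\ell\det(I+T_\ell/\lambda'_\ell)^{k_\ell/2}\;\mathbb E_y\,e^{-|x-y|_{\lambda'+T}^2/2}.$$
Here $y-m'$ is a centered Gaussian with columns in $W$, whose rows in block $\ell$ have covariance $(\lambda'_\ell)^{-1}I-(\lambda'_\ell+T_\ell)^{-1}$. By (3), the $\tilde\nu_1$-integral of the left side is at most
$$e^{Ct^2}\prod_\ell(\beta_{1\ell}/\lambda'_\ell)^{pN_{1\ell}/2}\det(I+T_\ell/\lambda'_\ell)^{-(N_{1\ell}-k_\ell)/2}.$$

We now use the matrix gamma and beta integrals (Gupta and Nagar, 2000, Ch. 1). Let $d^*T=\det(T)^{-(p+1)/2}dT$ on the positive definite cone. For $u,v>(p-1)/2$,
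$$\int e^{-\operatorname{tr}TM}\det(T)^u\,d^*T=\Gamma_p(u)\det(M)^{-u},\qquad
\int\frac{\det(T)^u\,d^*T}{\det(I+T)^{u+v}}=\frac{\Gamma_p(u)\Gamma_p(v)}{\Gamma_p(u+v)},$$
where $\Gamma_1=\Gamma$ and $\Gamma_2(u)=\sqrt\pi\,\Gamma(u)\Gamma(u-\frac12)$. Represent each $\det(M_\ell)^{-N_\ell/2}$ by the first integral, integrate in $x$, and apply the second. This yields
$$J\le e^{Ct^2}\prod_\ell\Big(\frac{\beta_{1\ell}}{\lambda'_\ell}\Big)^{pN_{1\ell}/2}\Big(\frac{\lambda'_\ell}2\Big)^{pN_\ell/2}\frac{\Gamma_p((\lambda_\ell s'_\ell-k_\ell)/2)}{\Gamma_p((N_{1\ell}-k_\ell)/2)},$$
where $s'$ is defined by $\lambda_\ell s'_\ell=N_{1\ell}-N_\ell$. In each block,
$$b_0+\lambda=\beta_1+\beta_2,\qquad b_0s_0+\lambda s'=\beta_1s_1+\beta_2s_2.\tag{6}$$
Thus $s',s_1,s_2$ all equal $s_0+O(\sqrt{n\Delta})$. For small $c$, every argument of $\Gamma_p$ is positive and of order $n$, so the integrals converge.

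Stirling's formula gives $\log\Gamma_p(u)=pu\log(u/e)+O(\log n)$. Removing $k_\ell$ from both gamma functions changes the logarithm of their ratio by $O(k+\log n)$, because the two arguments are comparable. Replacing $\lambda'$ by $\lambda$ costs $O(k)$. The terms in $\log\lambda$ and $\log2$ then cancel, leaving
$$\log J\le C(K+t^2)+p\sum_\ell\big[\lambda_\ell\eta(s'_\ell)-\beta_{1\ell}\eta(s_{1\ell})\big].$$
Together with (5), each block contributes $p$ times
$$b_0\eta(s_0)+\lambda\eta(s')-\beta_1\eta(s_1)-\beta_2\eta(s_2).$$
Expand $\eta$ around $s_0$. The constant and linear terms vanish by (6). Since $\eta''=O(1/n)$, the remainder is $O(\Delta)$. This proves the upper bound.

**Step 4: the lower bound.** Take $p=1$ and $t=0$. The function $\log\mathbb E(f_2/f_0)(Rx)$ depends only on $\omega=(w,|z_1|,\dots,|z_B|)$. Call it $\chi(\omega)$. For fixed directions $z_\ell/|z_\ell|$, the map $\omega\mapsto x$ is a linear isometry. Mixtures of log-convex functions are log-convex, so $\chi+C|\omega|^2$ is convex.

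Let $\omega_*=(0,\sqrt{s_{01}},\dots,\sqrt{s_{0B}})$. Under $\mu_j$, for $j=1,2$,
$$\mathbb E|w|^2\le k+\Delta,\qquad \operatorname{Var}|z_\ell|\le1,\qquad \mathbb E|z_\ell|^2=s_{j\ell}+O(k).$$
So $\mathbb E|\omega-\omega_*|^2\le CK$. Some ball $\mathcal B$ of radius $C\sqrt K$ around $\omega_*$ therefore has probability at least $\frac12$ under both measures.

Put $\iota(u)=u-1-\log u\ge0$. We have $\eta(s)-\frac s2\log u+\frac u2=\frac s2\iota(u/s)$, so (5) implies
$$\chi(\omega)\le Ck\Big(1+\frac{|z|^2}n\Big)+\tfrac12|w|_{b_0}^2+\sum_\ell\frac{n_\ell}2\,\iota\Big(\frac{|z_\ell|^2}{s_{0\ell}}\Big).$$
For small $c$, this is at most $CK$ on the concentric ball of three times the radius.

Since $\int_{\omega\in\mathcal B}e^\chi d\mu_0=\mu_2(\omega\in\mathcal B)\ge\frac12$, some $\omega_0\in\mathcal B$ has $\chi(\omega_0)\ge-1$. For every $\omega\in\mathcal B$, convexity gives
$$\chi(\omega)\ge2\chi(\omega_0)-\chi(2\omega_0-\omega)-C|\omega-\omega_0|^2\ge-CK .$$
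Hence $\mathbb EY=\int e^\chi d\mu_1\ge\frac12e^{-CK}$. ∎

## B Proofs From Section 5

### Proof of Proposition 3

Keep the normalization $O=I$, $m_0=0$ and $K=K_W$. Let $U=-\log f_2$. Then $\nabla U$ is $C$-Lipschitz and $\mu_2(\nabla U)=0$. By Proposition 2 and Markov's inequality, $\log Y\le CK$ with probability at least $1-n^{-\gamma}/2$. It remains to prove the lower bound in (a), together with (b) and (c).

**Step 1: a set of good rotations.** For a $C$-Lipschitz map $v:\mathbb R^n\to\mathbb R^n$, let
$$\varphi_v(x^1,x^2)=|v(x^1)+v(x^2)|-|v(x^1)-v(x^2)| .$$
If $\pi$ is 1-log-concave, both norms have variance $O(1)$ under $\pi^{\otimes2}$. With $\sigma^2=\pi^{\otimes2}(|v(x^1)-v(x^2)|^2)\le Cn$, it follows that
$$\pi^{\otimes2}(\varphi_v)=\sqrt{\sigma^2+4|\pi(v)|^2}-\sigma+O(1).\tag{7}$$
We use $v(x)=x-m_2$ and $v=\nabla U$. For both, $\mu_2^{\otimes2}(\varphi_v)=O(1)$.

Proposition 2 and the Paley–Zygmund inequality give $\mathbb P(Y\ge e^{-C_1K})\ge e^{-C_1K}$ for some constant $C_1$. Let $\psi$ be one of four functions: $\varphi(x^1)$, $\varphi(Rx^1)$, or one of the two $\varphi_v(Rx)$. Center and scale it as in Proposition 2. Jensen's and Markov's inequalities, with $p=2$ and $t=\pm\sqrt K$, give
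$$\mathbb P\big(Y\ge e^{-C_1K},\ |\pi_R^{\otimes2}(\psi)|>u\sqrt K\big)\le2e^{(C-u)K}.$$
Choose $u$ to be a large constant and use (7). We obtain a set $\mathcal A$, of measure at least $\frac12e^{-C_1K}$, on which $\log Y\ge-C_1K$, the left side of (c) is at most $C\sqrt K$, and
$$\Xi(R):=1+|\pi_R(x)|+|\pi_R(\nabla U(Rx))|\le C(nK)^{1/4}.$$

**Step 2: stability.** By concentration, with probability at least $1-n^{-\gamma}/2$ we have $R=R_0e^\Omega$, where $R_0\in\mathcal A$ and $\delta:=\|\Omega\|_{\rm HS}\le C\sqrt{K/n}$. For $\tau\in[0,1]$, put
$$R_\tau=R_0e^{\tau\Omega},\qquad H(x)=U(R_\tau x),\qquad \dot H=\partial_\tau H=\nabla H\cdot\Omega x .$$
Expectations below are under $\pi_{R_\tau}$.

By (1), the covariances of $x$ and $\nabla H$ have operator norm at most $C$. Therefore $\mathbb E|\Omega x|^2+\mathbb E|\Omega\nabla H|^2\le C\delta^2\Xi^2$. Since $|\nabla\dot H|\le C|\Omega x|+|\Omega\nabla H|$, another use of (1) gives $\operatorname{Var}\dot H\le C\delta^2\Xi^2$.

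For a fixed 1-Lipschitz $\psi$, it follows that $|\partial_\tau\mathbb E\psi|=|\operatorname{Cov}(\psi,\dot H)|\le C\delta\Xi$. The same bound holds for $\psi(R_\tau x)$, because the additional term is at most $\mathbb E|\Omega x|$. Apply this to unit linear functionals of $x$ and of $\nabla U(R_\tau x)$. We get $|\partial_\tau\Xi|\le C\delta\Xi$, so $\Xi\le C(nK)^{1/4}$ along the whole path.

This proves (b). It also proves (c), since $\delta(nK)^{1/4}\le C\sqrt K$. Finally, separating means from fluctuations,
$$|\partial_\tau\log Y|=|\mathbb E\dot H|\le\delta\,\Xi^2+\big(\mathbb E|\nabla H-\mathbb E\nabla H|^2\big)^{1/2}\big(\mathbb E|\Omega(x-\mathbb Ex)|^2\big)^{1/2}\le C\delta(\Xi^2+\sqrt n).$$
The right side is at most $CK$, so $\log Y(R)\ge-CK$. ∎

**Lemma 11.** *At every state, $|m_j|\le C\sqrt n+|h_j|$. For fixed precisions, $m_j$, $s_{j\ell}/\sqrt n$, $\mu_j(\varphi)$ and $\sqrt\Delta$ are $C$-Lipschitz in $h$. Where $|h|\le C\sqrt n$, they are $C\sqrt n$-Lipschitz in $b$, and $|\nabla_b\Phi|\le Cn$. Moreover, $\nabla_h\Phi=(m_1-m_0,\ m_2-Om_0)$.*

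*Proof.* The derivative of $\mu_j(\psi)$ in the direction $(\dot b,\dot h)$ is the covariance of $\psi$ with $\dot h\cdot x-\frac12|x|_{\dot b}^2$. By (1), the latter has standard deviation at most $|\dot h|+|\dot b|(|m_j|+\sqrt n)$.

Take $\psi$ linear. Grönwall's inequality, started from $(1,0)$, gives $|m_j(b,0)|\le C\sqrt n$, and varying $h$ then gives the first claim. The Lipschitz bounds follow from the same formula, using $\operatorname{Var}|x_\ell-m_{j\ell}|^2\le4n$ for $s_{j\ell}$. The claims on $\Phi$ follow from $\nabla_h\Lambda_j=m_j$ and $\partial_{b_\ell}\Lambda_j=-\frac12\mu_j(|x_\ell|^2)$. ∎

### Proof of Proposition 4

As functions of $h$,
$$0\preceq\nabla^2\Lambda_1\preceq b_1^{-1},\qquad (b_2+L)^{-1}\preceq\nabla^2\Lambda_2\preceq b_2^{-1}.\tag{8}$$
Let $\psi_j=\Lambda_j^*-\frac12|\cdot|_{b_j}^2$, where $*$ denotes the convex conjugate. Both functions are closed and convex, and $\nabla\psi_2$ is $L$-Lipschitz. Writing $m=m_0$, the equations read
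$$h_1\in b_1m+\partial\psi_1(m),\qquad h_2=b_2Om+\nabla\psi_2(Om),\qquad h_1=b_0m-O^\top h_2 .\tag{9}$$
They can be solved exactly when $m$ is the unique minimizer $m^*$ of
$$\mathcal F(m)=\tfrac12|m|^2+\psi_1(m)+\psi_2(Om).$$
This gives existence and uniqueness.

For arbitrary $h$, put $\varepsilon=|m_1-m_0|+|m_2-Om_0|$. The vector
$$m_1+(h_1-b_1m_1)+O^\top\nabla\psi_2(Om_1)$$
belongs to $\partial\mathcal F(m_1)$. Its norm is at most $C\varepsilon$, because $\nabla\psi_2(m_2)=h_2-b_2m_2$. Strong convexity gives $|m_1-m^*|\le C\varepsilon$. Hence $m_0$, $m_2$, $h_2$ and finally $h_1$ are within $C\varepsilon$ of their values at the solution. Taking $h=0$ and using Lemma 11 gives $|h^*|+|m^*|\le C\sqrt n$.

The proximal gradient map
$$m\mapsto\arg\min_{m'}\big\{\tfrac12|m'|^2+\psi_1(m')+m'\cdot O^\top\nabla\psi_2(Om)+\tfrac\kappa2|m'-m|^2\big\}$$
uses two queries, fixes $m^*$, and contracts by the factor $\kappa/(\kappa+1)$. Iterate it $C\log n$ times from $0$, and recover $h$ from the last two formulas in (9). ∎

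### Proof of Theorem 5

Take a grid of mesh $1/n$ in $[1,\kappa]^{2B}$. It has at most $n^C$ points. For each grid point $\hat b$, Proposition 4 produces a state $\hat\theta=(\hat b,\hat h)$. After four further queries, the revealed subspace $W$ carries $\hat\theta$, and $\dim W\le C\log n$.

The objects $\hat\theta$, $W$ and $\Delta(\hat\theta)$ depend only on the answers. Combine the conditioning fact, Proposition 3 with a larger $\gamma$, and a union bound. With probability at least $1-n^{-\gamma}$, every grid state with $\Delta(\hat\theta)\le cn$ is $C(\log n+\Delta(\hat\theta))$-accurate for $O$.

Now let $\theta=(b,h)$ have residual $\Delta\le c'n$, and let $\hat b$ be the grid point nearest to $b$. Proposition 4 gives $|h|\le C\sqrt n$. By Lemma 11, moving from $b$ to $\hat b$ changes $\Phi$ and $\sqrt\Delta$ by at most $C$. Proposition 4 then gives $|h-\hat h|\le C(1+\sqrt\Delta)$.

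Along the segment from $h$ to $\hat h$, Lemma 11 bounds both $|\nabla_h\Phi|$ and the square root of the residual by $C(1+\sqrt\Delta)$. Consequently
$$\Delta(\hat\theta)+|\Phi(\theta)-\Phi(\hat\theta)|\le C(1+\Delta).$$
Also, $m_0$ and $\mu_j(\varphi)$ change by at most $C(1+\sqrt\Delta)$. For small $c'$, the accuracy of $\hat\theta$ therefore passes to $\theta$. ∎

### Proof of Proposition 6

Write $j'=3-j$, and consider the update
$$b_{j'\ell}\leftarrow1+n_\ell/s_{j\ell}-b_{j\ell}.\tag{10}$$
By (8) and Assumption 2, it maps $[1,L+1]^B\times[1,\kappa]^B$ into itself, whatever the fields are. Evaluate it at $h^*(b)$, which is continuous by the stability bound in Proposition 4. Brouwer's theorem gives a fixed point of (10), and hence an EC fixed point.

For the replica equations, define
$$u_j(\zeta)=b_0\,m_j(b_j,a_j+\zeta)-(a_1+a_2)-\zeta,\qquad\zeta\sim\mathcal N(0,q_j).\tag{11}$$
Under (R1) and (R2), Gaussian integration by parts gives
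$$\mathbb E|u_{j\ell}|^2=b_{0\ell}^2\,\mathbb E|m_{j\ell}|^2-|(a_1+a_2)_\ell|^2-n_\ell q_{j\ell}.\tag{12}$$
So (R3) is then equivalent to $\mathbb E|u_{j\ell}|^2=n_\ell q_{j'\ell}$.

The functions $a\mapsto\mathbb E\Lambda_j(b_j,a+\sqrt{q_j}\xi)$ on $W_0$ satisfy (8). Existence and stability in Proposition 4 used only (8). So (R2) determines $(a_1,a_2)$ as a continuous function of $(b,q)$.

Update $b$ by (10), with $\mathbb Es_{j\ell}$ in place of $s_{j\ell}$. Update $q$ by
$$q_{j'\ell}\leftarrow\min\big(\bar q,\ \mathbb E|u_{j\ell}|^2/n_\ell\big),$$
for a cutoff $\bar q$. Brouwer's theorem gives a point where (R1) and (R2) hold, and where (R3) holds with "$\ge$". At this point,
$$\sum_j\mathbb E\,h_j\cdot m_j=\sum_\ell\frac{|(a_1+a_2)_\ell|^2+n_\ell(q_{1\ell}+q_{2\ell})}{b_{0\ell}}\le\sum_j\mathbb E|m_j|^2_{b_j-1/2},\tag{13}$$
because $b_0=(b_1-\frac12)+(b_2-\frac12)$.

Let $\bar m_j=m_j(b_j,0)=O(\sqrt n)$ and $X^2=\sum_j\mathbb E|m_j|^2$. By (8),
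$$|m_j-\bar m_j|_{b_j}^2\le h_j\cdot(m_j-\bar m_j),\qquad |h_2|\le C|m_2-\bar m_2|.$$
The second inequality and (R2) give $|a_1|+|a_2|\le C(X+\sqrt n)$. The first, together with (13), then gives $\frac12X^2\le C\sqrt n(X+\sqrt n)$.

Thus $X\le C\sqrt n$, independently of $\bar q$. By (12), the cutoff is inactive when $\bar q$ is a large constant, so (R3) holds. ∎

## C Proofs From Section 6

### Proof of Theorem 7

For random vectors in $E_\ell$, use the Hilbert norm $\|X\|^2=\mathbb E|X|^2/n_\ell$. The maps $u_j$ in (11) are $C$-Lipschitz, with Jacobian $\mathsf J_j=b_0\Sigma_j-I$. Let $\operatorname{tr}_\ell$ denote the trace of the $\ell$-th diagonal block. For $\zeta\sim\mathcal N(0,q_j)$, the hypotheses and the computation (12) give
$$\|u_{j\ell}\|^2=q_{j'\ell}+o(1),\qquad \mathbb E\operatorname{tr}_\ell\mathsf J_j=o(n),\qquad |P_{W_0}\mathbb Eu_j|=o(\sqrt n).\tag{14}$$
Fix $\delta>0$ and a finite number of iterations. All error terms below refer to $n\to\infty$ with these held fixed.

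**Step 1: Gaussian iterates.** Let $j(i)=1$ for even $i$ and $j(i)=2$ for odd $i$. We construct $\zeta^i\sim\mathcal N(0,q_{j(i)})$, starting from an independent $\zeta^0$. For each $j$ and $\ell$, we keep an initially empty list of pairs $(e_s,\xi_s)$. The $e_s$ in a list are orthonormal, and the $\xi_s$ are independent standard Gaussians in $E_\ell$.

Given $\zeta^i$, put $j=j(i)$. In each block, project onto the current list:
$$u_j(\zeta^i)_\ell=\sum_sc_se_s+r,\qquad\tau=\|r\| .$$
The coefficients are deterministic. Draw a fresh standard Gaussian $\xi$. Let $\zeta^{i+1}_\ell$ be $\sum_sc_s\xi_s+\tau\xi$, rescaled to have coordinate variance $q_{j'\ell}$. If this sum vanishes, take $\sqrt{q_{j'\ell}}\,\xi$. By (14), the adjustment has norm $o(1)$. If $\tau>\delta$, append $(r/\tau,\xi)$ to the list.

The $\zeta^i$ are jointly Gaussian, with independent blocks and scalar correlations within each block. Because of the threshold $\delta$, every vector constructed is an $O(1)$-Lipschitz function of the underlying Gaussians.

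**Step 2: contraction.** Let $\zeta,\tilde\zeta$ be two iterates of the same parity, with law $\mathcal N(0,q_j)$ and block correlations $\varrho_\ell\in[-1,1]$. Expand $u_j$ in Hermite polynomials, and use $1-\prod_\ell\varrho_\ell^{k_\ell}\le\sum_\ell k_\ell(1-\varrho_\ell)$. This gives
$$\mathbb E|u_j(\zeta)_\ell-u_j(\tilde\zeta)_\ell|^2\le\sum_{\ell'}\|\zeta_{\ell'}-\tilde\zeta_{\ell'}\|^2\,\mathbb E\|(\mathsf J_j)_{\ell\ell'}\|_{\rm HS}^2 .$$
Since $\Sigma_j\preceq b_j^{-1}$, we have $\Sigma_jb_j\Sigma_j\preceq\Sigma_j$. Therefore, by (R1),
$$\sum_{\ell'}b_{j\ell'}\,\mathbb E\|(\mathsf J_j)_{\ell\ell'}\|_{\rm HS}^2\le(b_{0\ell}^2-2b_{0\ell}b_{j\ell})\,\mathbb Es_{j\ell}+b_{j\ell}n_\ell=(b_{j'\ell}-1)\,n_\ell+o(n).$$

Put $D_i=\max_\ell\|\zeta_\ell^{i+2}-\zeta_\ell^i\|/\sqrt{b_{j(i)\ell}}$. The map $e_s\mapsto\xi_s$ is an isometry on each list, and every discarded term has norm at most $\delta$. Hence
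$$D_{i+1}\le\sqrt{1-1/\kappa}\;D_i+4\delta+o(1).\tag{15}$$

**Step 3: coupling with a Haar matrix.** For a pair in a list with $j=1$, call $e_s$ its left vector and $\xi_s$ its right vector. For $j=2$, reverse the names.

Go through the pairs in order of creation. Orthogonalize the left vector against $W_0$ and the earlier left directions, and normalize it. Do the same on the right. If a vector vanishes, choose any unit vector of the block satisfying the orthogonality constraints. Require $O$ to map the left direction to the right direction. At the end, complete $O$ uniformly within $\mathcal G(W_0)$.

Given the past, one direction in each step is fixed and the other is uniform. So a step followed by a uniform completion is itself a uniform completion. By backward induction, $O$ is Haar.

Each $e_s$ is a bounded linear combination of vectors $u_j(\zeta^i)_\ell$. Gaussian integration by parts and (14) give $\mathbb E\,e_s\cdot\xi=o(n)$ for every underlying Gaussian $\xi$ in that block. By the Gaussian Poincaré inequality, all the inner products involved fluctuate by $O_P(\sqrt n)$. All projections onto $W_0$ are $o_P(\sqrt n)$, again by (14).

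After division by $\sqrt{n_\ell}$, the left vectors are thus asymptotically orthonormal, and so are the right vectors. Orthogonalization moves each by $o_P(1)$. Adding back the discarded terms, we obtain for even $i$
$$|Ou_1(\zeta^i)-\zeta^{i+1}|+|O^\top u_2(\zeta^{i+1})-\zeta^{i+2}|\le4\delta\sqrt n+o_P(\sqrt n).\tag{16}$$

**Step 4: conclusion.** For even $i$, take $h_1=a_1+\zeta^i$ and $h_2=a_2+\zeta^{i+1}$. Since $O$ fixes $a_1$ and $a_2$,
$$b_0(m_1-m_0)=u_1(\zeta^i)-O^\top\zeta^{i+1},\qquad b_0(O^\top m_2-m_0)=O^\top u_2(\zeta^{i+1})-\zeta^i .$$
Lemma 11, Gaussian concentration and (R1) give $s_{j\ell}=s_{0\ell}+o_P(n)$. Given a small $\varepsilon>0$, choose $\delta$ small and $i$ large. By (15) and (16), this state has $\Delta\le\varepsilon n$ with probability tending to one. Theorem 5 is uniform over states, so the state is then $C\varepsilon n$-accurate.

By the Gaussian Poincaré inequality, $\Lambda_1$, $\Lambda_2$ and $|m_{1\ell}|^2$ are within $O_P(\sqrt n)$ of their means. The term $\Lambda_0$ is an affine function of the squared block norms of $h_0$, and $|h_0-b_0m_1|\le C\sqrt{\varepsilon n}$. So (R3) gives
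$$\Phi=\Phi_{\rm RS}+O(\sqrt\varepsilon\,n)+o_P(n).$$
Similarly, $\varphi(m_j)$ and $\mu_j(\varphi)$ are Lipschitz in $h_j$, so they are within $O_P(1)$ of their means. Combine these estimates with (a)–(c). The resulting bounds concern only the law of $O$, so letting $\varepsilon\to0$ proves the theorem. ∎
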